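# Sharp linear tests for a mixed Stackelberg-zero-sum game with conditional mean field and regime switching

Claude

*Autonomous unpublished manuscript*

**Abstract.** Huang, Li, Xu and Zheng solve a linear-quadratic game with one leader and two zero-sum followers. They require a lower bound on the followers' control weights that is exponential in the horizon, the number of regimes and the switching rates. We study how far this bound can be relaxed when the state weights are nonnegative.

Two Lyapunov equations give a necessary condition and a sufficient condition for an open-loop equilibrium. We find their exact constants in every state dimension. For a scalar state, they locate the critical weight of the maximizing follower within a factor $9$. The factor is $3+2\sqrt2$ without mean-field terms, and $4$ if that follower does not control the diffusion. Examples show that all three factors are optimal. If the followers' cost has no cross term, a version of the test is two-sided for regular solvability of their Riccati system.

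Finally, for a scalar state whose diffusion the maximizer does not control, $k+1$ linear equations locate the critical weight with relative error $O(k^{-2})$. No closed pointwise condition on their solutions achieves a better order.

## 1. Introduction

### 1.1 Motivation

In the green finance model of Huang, Li, Xu and Zheng [7], a government announces a policy and two firms then contest a subsidy gap. Firm 1 wants to close the gap and Firm 2 wants to widen it. If investment is too cheap for Firm 2, its payoff is unbounded and the government has no response to plan against. So there is a critical investment cost, and one would like to read it off from the data.

To solve the followers' Riccati equations, [7, Theorem 3.2] uses an Assumption (F5). It asks both control weights to be at least $\varrho+2\ell\bar c_2$ in absolute value, where

$$\varrho=4c_3\,\ell\,\frac{e^{cT}-1}{c},\qquad \ell=g_0e^{cT}+q_0\frac{e^{cT}-1}{c},\qquad c=c_1m. \tag{1.1}$$

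Here $m$ is the number of regimes and $c_1$ bounds $2|A|+C^2+\sum_j|\lambda_{ij}|$. The constants $q_0,g_0,\bar c_2,c_3$ bound $|Q_F|$, $|G_F|$, $|D_{F,k}|^2$ and $|B_{F,k}+D_{F,k}C|^2$. Finiteness of the upper and lower values is a separate hypothesis, (F1).

For the numerical data of [7], (F5) asks for weights of about $4.49$, whereas the weights used there lie between $3.4$ and $3.8$. We shall see that $0.036$ is enough. This raises two questions. How close to the critical weight can one get by solving only linear equations? How much accuracy is lost to regime switching, and how much to the conditional mean field?

### 1.2 Notations and problem formulation

#### 1.2.1 Notations

Let $W$ be a one-dimensional Brownian motion. Let $\alpha$ be an independent Markov chain on a finite set $\mathcal M$, with generator $(\lambda_{ij})$. After discarding regimes that are never visited, $\mathbb P(\alpha_t=i)>0$ for all $i$ and $t>0$. Controls are progressively measurable for the filtration of $(W,\alpha)$, with $\|u\|^2=\mathbb E\int_0^T|u|^2dt<\infty$. We write $K\gg0$ for uniform positive definiteness.

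For a process $h$, put

$$\widehat h(t)=\mathbb E[h(t)\mid\mathcal F^\alpha_{t-}],\qquad h^{(0)}=h-\widehat h,\qquad h^{(1)}=\widehat h .$$

A *mode* is a pair $a=(i,\epsilon)\in\mathcal M\times\{0,1\}$. A matrix function $K(t,a)$ acts on processes by

$$Kh=\sum_{\epsilon=0,1}K\big(t,(\alpha_{t-},\epsilon)\big)h^{(\epsilon)} .$$

We set $K^\circ(t,(i,\epsilon))=K(t,(i,0))$. A *family* is such a function with symmetric $n\times n$ values that is Lipschitz in $t$.

#### 1.2.2 Problem formulation

All matrix coefficients are bounded deterministic measurable functions of $(t,i)$. In mode $(i,\epsilon)$, put

$$\mathcal A=A+\epsilon\bar A,\quad \mathcal C=C+\epsilon\bar C,\quad \mathcal Q=Q_F+\epsilon\bar Q_F,\quad \mathcal G=G_F+\epsilon\bar G_F .$$

Thus $\mathcal Ax=Ax+\bar A\widehat x$. Define the leader's weights $\mathcal Q_L,\mathcal G_L$ in the same way. The state takes values in $\mathbb R^n$ and solves

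$$dx=(\mathcal Ax+B_Lu_L+\mathbf B\mathbf u+b)\,dt+(\mathcal Cx+D_Lu_L+\mathbf D\mathbf u+\varsigma)\,dW,\qquad x(0)=x_0 .$$

Here $\mathbf u=(u_1,u_2)$, $\mathbf B=(B_1,B_2)$, $\mathbf D=(D_1,D_2)$, and $b,\varsigma$ are square-integrable adapted processes. The case $n=1$ is the model of [7]. Put

$$\|x\|_F^2=\mathbb E\Big[\int_0^T\langle\mathcal Qx,x\rangle dt+\langle\mathcal Gx(T),x(T)\rangle\Big],$$

and define $\|x\|_L$ likewise. The costs are

$$2J_F=\|x\|_F^2+\mathbb E\int_0^T\langle\mathbf R\mathbf u,\mathbf u\rangle dt,\qquad 2J_L=\|x\|_L^2+\mathbb E\int_0^T\langle R_Lu_L,u_L\rangle dt,\qquad \mathbf R=\begin{pmatrix}R_1&S\\S^\top&R_2\end{pmatrix}.$$

Given $u_L$, the followers seek an open-loop saddle point of $J_F$, with Follower 1 minimizing and Follower 2 maximizing. The leader minimizes $J_L$ along their response. The resulting triple is a *Stackelberg equilibrium*. We assume the following throughout.

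**Assumption (H).** The matrices $\mathcal Q,\mathcal G,\mathcal Q_L,\mathcal G_L$ are positive semidefinite, and $R_L\gg0$, $R_1\gg0$, $-R_2\gg0$.

After a linear change of each follower's control, we take $R_1=I$ and $R_2=-I$. The data are *mean-field free* if $\bar A=\bar C=\bar Q_F=\bar G_F=0$.

### 1.3 Literature review and contributions of this paper

Assumption (F5) follows a condition of Zhang and Xu [13], who also allow random coefficients and indefinite state weights. Sun [11], and Wu, Li and Zhang [12] with regime switching, solve the game Riccati equation under uniform convexity-concavity. That hypothesis is an operator inequality. By the bounded real lemma [6], checking it again amounts to solving a nonlinear equation.

For deterministic time-invariant systems, Enns [4] and Glover [5] bound the gain by the feedthrough plus twice the sum of the Hankel singular values. Benner, Damm and Rodriguez Cruz [2] show that the corresponding truncation bound fails under multiplicative noise for the usual Gramians. They recover it by means of a nonlinear matrix inequality.

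Linear tests with a loss of $4$ are classical for positive quadratic equations; see Kalton and Verbitsky [8]. The work closest to our upper estimate is the matrix-weighted Carleson embedding theorem of Culiuc and Treil [3]. Kraus, Moucha and Roth [9] improved its constant to $4n^2$, and sharp estimates for the deterministic matrix Hardy inequality appear in [14].

We take from [3] the pencil $(L+sM)^{-1}$ and polynomial extrapolation to $s=0$, ideas credited there to Nazarov and Sodin. When the diffusion is uncontrolled, our two-equation estimate is a continuous-time counterpart of these results. The contributions beyond that case are as follows.

- We find the exact constants when the maximizer controls the diffusion. They are strictly larger with a conditional mean field than without one. Regime switching does not change them (Theorems 2.1 and 2.2).
- For a scalar state and a maximizer acting on the drift, we prove that the best accuracy of closed pointwise tests on $k+1$ successive linear equations has exact order $k^{-2}$. This holds uniformly in the horizon and the chain (Theorem 2.3).
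- We obtain two-sided tests for the equilibrium and, when $S=0$, for the followers' Riccati system. Under (H), their sufficient halves replace (F1), (F3)–(F5) and (L2) of [7] for these conclusions (Section 3).

Section 2 presents the tests and their limits. Section 3 applies them to the game, Section 4 returns to green finance, and Section 5 concludes. Proofs are collected in the appendices.

## 2. Linear tests for conditional mean-field systems with regime switching

In this section $B=B_2$ and $D=D_2$. Let $x^u$ solve

$$dx=(\mathcal Ax+Bu)\,dt+(\mathcal Cx+Du)\,dW,\qquad x(0)=0 .$$

A *system* consists of this equation, the chain and the weights $\mathcal Q,\mathcal G$. Its *gain* is

$$\gamma=\sup_{u\ne0}\|x^u\|_F/\|u\| .$$

### 2.1 Two linear equations

For a family $K$, define in mode $(i,\epsilon)$

$$\mathcal LK=\dot K+K\mathcal A+\mathcal A^\top K+\mathcal C^\top K^\circ\mathcal C+\sum_j\lambda_{ij}K\big(t,(j,\epsilon)\big).$$

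Introduce the Lyapunov equations

$$\begin{cases}\mathcal LL+\mathcal Q=0,&L(T)=\mathcal G,\\ \mathcal LM+N^\top N=0,&M(T)=0,\end{cases}\qquad N=B^\top L+D^\top L^\circ\mathcal C. \tag{2.1}$$

Let $\sigma_k(t,a)$ be the infimum of those $s\ge0$ for which $M(t,a)\le s^2L(t,a)$ on some subspace of codimension $k-1$. When $L(t,a)>0$, its square is the $k$th largest eigenvalue of $L^{-1}M$. Put

$$\sigma_k=\sup_{t,a}\sigma_k(t,a),\qquad \delta^2=\operatorname*{ess\,sup}_{t,i}\big\|D^\top L^\circ D\big\|,$$

$$\Xi=\delta+2\sum_{k=1}^n\sigma_k,\qquad \Xi_0=\sqrt{\delta^2+\sigma_n^2}+\sigma_n+2\sum_{k=1}^{n-1}\sigma_k . \tag{2.2}$$

**Theorem 2.1.** *Every system satisfies*

$$\max\{\sigma_1,\delta\}\le\gamma\le\Xi .$$

*Every mean-field free system satisfies $\gamma\le\Xi_0$.*

*Proof:* See Appendix A. □

None of these three estimates can be improved.

**Theorem 2.2.** *Fix $T>0$, $\bar\sigma_1\ge\dots\ge\bar\sigma_n>0$ and $\bar\delta\ge0$. Let $\bar\Xi,\bar\Xi_0$ be the corresponding values of (2.2). Consider the systems with $\delta\le\bar\delta$ and $\sigma_k\le\bar\sigma_k$ for all $k$.*

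1. *The supremum of their gains is $\bar\Xi$. It is approached with one regime, a scalar control and $\|x\|_F^2=\mathbb E|x(T)|^2$.*
2. *Over the mean-field free systems, the supremum is $\bar\Xi_0$. It is approached with one regime, a scalar control and constant coefficients.*
3. *Some mean-field free system has $\sigma_k=\bar\sigma_k$, $\delta=\bar\delta$ and $\gamma=\max\{\bar\sigma_1,\bar\delta\}$.*

*Proof:* See Appendix B. □

Note that $\bar\Xi_0<\bar\Xi$ whenever $\bar\delta>0$. The example for part 1 shows the reason. The noise generated by the conditional mean passes into the fluctuation $x-\widehat x$, which obeys different dynamics and can serve as a separate output.

### 2.2 More linear equations

One may try to close the remaining gap by solving further equations. Let $n=1$ and $D=0$, as in the green finance model. Put $L_0=L$ and

$$\mathcal LL_{j+1}+|B|^2\sum_{r=0}^jL_rL_{j-r}=0,\qquad L_{j+1}(T)=0. \tag{2.3}$$

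Thus $L_1=M$. Write $\mathbf L_k=(L_0,\dots,L_k)$.

Let $\rho_k$ be the infimum of those $\rho>0$ for which every $\mathbf L_k(t,a)$ is the vector of moments of orders $0,\dots,k$ of a nonnegative measure on $[0,\rho^2]$. This is a truncated Hausdorff moment condition, checked on two Hankel matrices. It is the analogue of the Lanczos estimate of a top eigenvalue (compare [10]), started from every time and mode.

**Theorem 2.3.** *Consider systems with $n=1$ and $D=0$, and let $k\ge1$.*

1. *Every such system satisfies $(1-1000k^{-2})\gamma^2\le\rho_k^2\le\gamma^2$.*
2. *Let $\mathcal K\subset\mathbb R^{k+1}$ be any closed set that contains all values $\mathbf L_k(t,a)$ of all such systems with $\gamma<1$. For every*
$$\bar\gamma<\frac1{\cos\frac{\pi}{k+2}},$$
*there is such a system with $\gamma>\bar\gamma$ whose values $\mathbf L_k(t,a)$ all lie in $\mathcal K$.*

*Proof:* See Appendix C. □

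So a closed pointwise test that accepts every system with $\gamma<1$ also accepts one with $\gamma\ge1+\pi^2/(2(k+2)^2)$. No such test is exact, and $\rho_k$ attains the optimal order.

## 3. LQ mixed Stackelberg-zero-sum game

### 3.1 Zero-sum differential game for the two followers

**Theorem 3.1.** *If $\gamma<1$, the followers have a unique open-loop saddle point for every $x_0$ and $u_L$. This holds if $\Xi<1$, or if the data are mean-field free and $\Xi_0<1$.*

*If $\gamma>1$, the upper value is $+\infty$ and there is no saddle point, for every $x_0$ and $u_L$. This holds if $\max\{\sigma_1,\delta\}>1$.*

*Proof:* See Appendix D. □

Put $\mathbf N[K]=\mathbf B^\top K+\mathbf D^\top K^\circ\mathcal C$. The followers' Riccati system is

$$\mathcal LP+\mathcal Q-\mathbf N[P]^\top(\mathbf R+\mathbf D^\top P^\circ\mathbf D)^{-1}\mathbf N[P]=0,\qquad P(T)=\mathcal G. \tag{3.1}$$

For $n=1$, the modes $\epsilon=0,1$ give the functions $P_F$ and $P_F+\bar P_F$ of [7]. A solution on $[0,T]$ is *regular* if

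$$I+D_1^\top P^\circ D_1\gg0\qquad\text{and}\qquad I-D_2^\top P^\circ D_2\gg0 .$$

Follower 1 can keep (3.1) solvable when $\gamma>1$, so a two-sided test must take that follower into account. Let $L^c\ge0$ solve Follower 1's own Riccati equation, which is (3.1) with $B_2=D_2=0$ and $S=0$. It always exists. Put

$$\Theta=-\big(I+D_1^\top(L^c)^\circ D_1\big)^{-1}\big(B_1^\top L^c+D_1^\top(L^c)^\circ\mathcal C\big).$$

A superscript $c$ marks the quantities of Section 2.1 computed with $\mathcal A,\mathcal C,\mathcal Q$ replaced by

$$\mathcal A+B_1\Theta,\qquad\mathcal C+D_1\Theta,\qquad\mathcal Q+\Theta^\top\Theta .$$

The first equation in (2.1) is then solved by $L^c$.

**Theorem 3.2.**

1. *If $\Xi<1$, or if $S=0$ and $\Xi^c<1$, then (3.1) has a unique regular solution. For mean-field free data, $\Xi_0$ and $\Xi_0^c$ may be used instead.*
2. *If $S=0$ and (3.1) has a regular solution, then $\max\{\sigma_1^c,\delta^c\}\le1$.*

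*Proof:* See Appendix E. □

**Remark 3.1.** Suppose that $N^\top N\le\varphi(t)L$ in all modes, with $\varphi\ge0$. The comparison principle of Appendix A gives

$$M(t,a)\le L(t,a)\int_t^T\varphi(s)\,ds. \tag{3.2}$$

Now take scalar mean-field free data satisfying (F5), and put $r=\varrho+2\ell\bar c_2$. Comparison gives $L\le\ell$, so $\sigma_1^2\le c_3\ell T/r$ and $\delta^2\le\ell\bar c_2/r$. Hence

$$\Xi_0^2\le4\sigma_1^2+2\delta^2\le1 .$$

In fact $\Xi_0<1$. If $\sigma_1>0$ this follows from $T<(e^{cT}-1)/c$, and otherwise $\Xi_0^2\le1/2$. So our test contains (F5) in this case.

With mean-field terms, the inequality $4\sigma_1^2+2\delta^2\le1$ no longer guarantees a saddle point. To see this, take $\bar\sigma_1=0.3$ and $\bar\delta=0.5$ in Theorem 2.2.

### 3.2 The leader and the critical weight

**Theorem 3.3.**

1. *If $\gamma<1$, the game has a unique Stackelberg equilibrium for every $x_0$.*
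2. *In the notation of Theorem 2.2, suppose that $\max\{\bar\sigma_1,\bar\delta\}<1<\bar\Xi$. Among the games with $\sigma_k\le\bar\sigma_k$ and $\delta\le\bar\delta$, one has neither a saddle point nor a regular solution of (3.1). It can be taken mean-field free if $\bar\Xi_0>1$. Another has $\sigma_k=\bar\sigma_k$ and $\delta=\bar\delta$, a unique equilibrium, and a regular solution.*

*Proof:* See Appendix F. □

Multiplying Follower 2's weight by $r$ divides $\gamma$, $\sigma_k$ and $\delta$ by $\sqrt r$. The critical multiplier is therefore $r_*=\gamma^2$, and the necessary test gives the lower bound $r_-=\max\{\sigma_1,\delta\}^2$. Theorems 2.1 and 2.2 give the exact supremum of $r_*/r_-$.

| Class of games | Dimension $n$ | $n=1$ |
|---|---|---|
| $D_2=0$ | $4n^2$ | $4$ |
| mean-field free | $(2n-1+\sqrt2)^2$ | $3+2\sqrt2$ |
| general | $(2n+1)^2$ | $9$ |

For $n=1$, the extremal examples satisfy (F2)–(F4) of [7] once we set $B_1=B_2$, $D_1=D_2$ and $S=0$. Those assumptions therefore do not improve the constants.

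## 4. Green finance problem

The data of [7, Section 4] have $T=1$ and $m=2$, with $G_F=\bar G_F=\bar Q_F=\bar C=0$ and no control in the diffusion. Before normalization, the other coefficients are as follows.

| Regime | $A$ | $\bar A$ | $C$ | $B_1$ | $B_2$ | $Q_F$ | exit rate |
|---|---|---|---|---|---|---|---|
| bull | 0.5 | 0.4 | 0.5 | −0.4 | 0.2 | 0.1 | 0.1 |
| bear | 0.1 | 0.2 | 0.2 | −0.3 | 0.1 | 0.2 | 0.2 |

The smallest admissible constants in (1.1) are $c=2.9$, $q_0=0.2$, $g_0=0$ and $c_3=0.16$. They give $\varrho\approx4.49$.

Let Firm 2's weight have absolute value at least $r$ in both regimes. Since $2\mathcal A+\mathcal C^2\le2.05$, comparison gives

$$L(t,a)\le f(t):=\frac{0.2}{2.05}\big(e^{2.05(1-t)}-1\big),\qquad\int_0^1f(t)\,dt<0.225 .$$

Applying (3.2) with $\varphi=0.04f/r$ yields $\Xi^2=4\sigma_1^2<0.036/r$.

Thus $r\ge0.036$ guarantees a unique Stackelberg equilibrium and a regular solution of (3.1), whatever positive weight Firm 1 has. This is over $120$ times smaller than the weight required by (F5), and it covers the weights simulated in [7].

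## 5. Conclusion and outlook

For nonnegative state weights, two Lyapunov equations locate the critical weight within a factor that depends only on the state dimension. We have determined this factor exactly. For a scalar state with $D_2=0$, further linear equations reduce the error at the optimal rate $k^{-2}$.

We have not determined the exact constant in Theorem 2.3 for $k\ge2$, and the number $1000$ is not optimized. Indefinite state weights, the borderline case $\gamma=1$ and the leader's own Riccati equations are not treated here.

## Appendix A

We first record three facts. For a family $K$, put

$$\mathcal D[K](x,\mathbf u)=\langle(\mathcal LK)x,x\rangle+2\langle\mathbf N[K]x,\mathbf u\rangle+\langle K^\circ\mathbf D\mathbf u,\mathbf D\mathbf u\rangle .$$

We write $\mathcal D[K](x,u)$ when $\mathbf u=(0,u)$.

*Energy identity.* Let $x$ solve the state equation on $[t,T]$ with $u_L=0$ and $b=\varsigma=0$. Since $W$ and $\alpha$ are independent,

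$$d\widehat x=\big((A+\bar A)\widehat x+\mathbf B\widehat{\mathbf u}\big)ds .$$

So all the noise enters $x^{(0)}$. Components with different $\epsilon$ are orthogonal given the chain. Itô's formula therefore gives

$$\mathbb E\langle Kx,x\rangle\Big|_t^T=\mathbb E\int_t^T\mathcal D[K](x,\mathbf u)\,ds. \tag{A.1}$$

*Test trajectories.* Fix $t>0$, $a=(i,\epsilon)$ and $v\in\mathbb R^n$. Let $\zeta$ be the uncontrolled homogeneous solution on $[t,T]$ with

$$\zeta(t)=v\,\mathbf 1_{\{\alpha_t=i\}}\,\mathbb P(\alpha_t=i)^{-1/2}\big(W(t)/\sqrt t\big)^{1-\epsilon},$$

and set $\zeta=0$ before $t$. By (A.1),

$$\langle K(t,a)v,v\rangle=\mathbb E\Big[\langle K(T)\zeta(T),\zeta(T)\rangle-\int_t^T\langle(\mathcal LK)\zeta,\zeta\rangle ds\Big]. \tag{A.2}$$

*Comparison.* By (A.2) and continuity at $t=0$, the conditions $\mathcal LK\le0$ and $K(T)\ge0$ imply $K\ge0$. If also $K(T)>0$, then $K\gg0$: subtract $\eta e^{\kappa(t-T)}I$ with $\eta$ small and $\kappa$ large. These facts hold for arbitrary mode-dependent $\mathcal A$ and $\mathcal C$, so they also hold under bounded feedback.

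Next we need an interpolation formula.

**Lemma A.1.** *Let $\beta_1,\dots,\beta_{2n}>0$. There are $0<s_1<\dots<s_n$ and real numbers $\ell_j$ such that $p(0)=\sum_j\ell_jp(s_j)$ for all polynomials of degree less than $n$, and such that the numbers*

$$w_j=|\ell_j|\,s_j^{-1/2}\prod_l(1+s_j\beta_l^2)^{1/2}$$

*satisfy $\sum_jw_j=\sum_l\beta_l$.*

*Proof.* The function $\sum_l\arctan(\beta_l\tau)$ increases from $0$ to $n\pi$ on $(0,\infty)$. Choose $\tau_j$ where it equals $(j-\frac12)\pi$, and put $s_j=\tau_j^2$. The Lagrange weights $\ell_j=\prod_{r\ne j}s_r/(s_r-s_j)$ have sign $(-1)^{j-1}$.

Write $\operatorname{Im}\prod_l(1+\mathrm i\beta_l\tau)=\tau p_*(\tau^2)$. Then $\deg p_*<n$, $p_*(0)=\sum_l\beta_l$, and $\ell_jp_*(s_j)=w_j$. □

**Proposition A.1.** *Let $\rho>\Xi$, or let the system be mean-field free and $\rho>\Xi_0$. Then there is a family $P^*\ge0$ with $P^*(T)\ge\mathcal G$ such that, for almost every $t$, every mode and all vectors $x,u$,*

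$$\mathcal D[P^*](x,u)+\langle\mathcal Qx,x\rangle\le\rho^2|u|^2. \tag{A.3}$$

*Proof.* **Step 1: reduction to $L\gg0$.** Replace $\mathcal G$ by $\mathcal G+\eta I$, with $0<\eta\le1$. Then $L$ becomes $L_\eta=L+\eta L'$ with $L'\gg0$, and $N$ becomes $N_\eta=N+\eta N'$. We have

$$N_\eta^\top N_\eta\le(1+\sqrt\eta)N^\top N+2\eta^{3/2}N'^\top N'.$$

By comparison, $M_\eta\le(1+\sqrt\eta)M+\kappa\sqrt\eta\,L_\eta$, with $\kappa$ independent of $\eta$. So the new value of $\sigma_k^2$ is at most $(1+\sqrt\eta)\sigma_k^2+\kappa\sqrt\eta$, and the new value of $\delta$ tends to the old one.

A family that works for the new data also works for the old data. We may therefore assume $L\gg0$. Choose positive $\bar\sigma_k\ge\sigma_k$ and $\bar\delta\ge\delta$ for which the relevant expression in (2.2) equals $\rho$.

**Step 2: a harmonic mean.** Let $s_0=0$ and $s_1,\dots,s_n>0$. Let $w_0,\dots,w_n\ge0$ have sum $\rho$. These numbers will be chosen below. Put

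$$\omega_j=w_j/\rho,\qquad K_j=L+s_jM,\qquad P^*=\Big(\sum_{j=0}^n\omega_jK_j^{-1}\Big)^{-1}.$$

Then $P^*(T)=\mathcal G$. Fix $t,a,x,u$ and set

$$y=P^*x,\quad\xi_j=K_j^{-1}y,\quad v=\mathcal Cx+Du,\quad z=(P^*)^\circ v,\quad e_j=(K_j^\circ)^{-1}z-\mathcal C\xi_j .$$

Since $x=\sum\omega_j\xi_j$, direct calculation gives

$$\langle\dot P^*x,x\rangle=\sum\omega_j\langle\dot K_j\xi_j,\xi_j\rangle,\qquad\langle P^*x,\mathcal Ax\rangle=\sum\omega_j\langle K_j\xi_j,\mathcal A\xi_j\rangle,$$

$$\langle(P^*)^\circ v,v\rangle=\sum\omega_j\langle K_j^\circ\mathcal C\xi_j,\mathcal C\xi_j\rangle+2\langle z,Du\rangle-\sum\omega_j\langle K_j^\circ e_j,e_j\rangle .$$

By convexity, $\langle\mathcal Qx,x\rangle\le\sum\omega_j\langle\mathcal Q\xi_j,\xi_j\rangle$.

For every mode $a'$ we also have

$$\langle P^*(t,a')x,x\rangle\le\sum\omega_j\langle K_j(t,a')\xi_j,\xi_j\rangle,$$

with equality for $a'=a$. This is the variational property of parallel sums [1]. It follows by averaging $\langle K_j\xi_j,\xi_j\rangle\ge2\langle y',\xi_j\rangle-\langle K_j^{-1}y',y'\rangle$ in mode $a'$, with $y'=P^*(t,a')x$. It handles the switching terms, because the off-diagonal rates are nonnegative.

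Finally, $\mathcal LK_j+\mathcal Q=-s_jN^\top N$ and $B^\top y+D^\top z=N\xi_0+D^\top L^\circ e_0$. Adding these relations gives

$$\mathcal D[P^*](x,u)+\langle\mathcal Qx,x\rangle\le2\langle N\xi_0+D^\top L^\circ e_0,u\rangle-\sum_j\omega_jE_j^2,$$

where $E_j=\big(s_j|N\xi_j|^2+\langle K_j^\circ e_j,e_j\rangle\big)^{1/2}$. Since $2E_j|u|-E_j^2/\rho\le\rho|u|^2$, it now suffices to prove

$$|N\xi_0+D^\top L^\circ e_0|\le\sum_{j=0}^nw_jE_j. \tag{A.4}$$

**Step 3: the general case.** Take $s_j,\ell_j,w_j$ for $j\ge1$ from Lemma A.1, with each $\bar\sigma_k$ listed twice among the $\beta_l$. Take $w_0=\bar\delta$. The weights then sum to $\rho$.

The adjugate of $L+sM$ has degree less than $n$ in $s$. Interpolation therefore gives

$$L^{-1}=\sum_{j=1}^n\chi_jK_j^{-1},\qquad\chi_j=\ell_j\prod_{k=1}^n\big(1+s_j\sigma_k(t,a)^2\big). \tag{A.5}$$

Hence $\xi_0=\sum_{j\ge1}\chi_j\xi_j$, and $|N\xi_0|\le\sum_{j\ge1}w_jE_j$. Also $|D^\top L^\circ e_0|\le\bar\delta E_0$. This proves (A.4).

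**Step 4: the mean-field free case.** Replace one copy of $\bar\sigma_n$ in the list by $(\bar\sigma_n^2+\bar\delta^2)^{1/2}$, and take $w_0=0$. The weights again sum to $\rho$.

Now $K_j^\circ=K_j$. So (A.5), with the new nodes, also gives $e_0=\sum_{j\ge1}\chi_je_j$. Put $h=\sigma_n(t,a)^2$, so that $K_j\ge(1+s_jh)L$. By the Cauchy–Schwarz inequality,

$$|N\xi_j+D^\top Le_j|\le\Big(\frac1{s_j}+\frac{\bar\delta^2}{1+s_jh}\Big)^{1/2}E_j .$$

After multiplication by $|\chi_j|$, the coefficient of $E_j$ is at most

$$|\ell_j|s_j^{-1/2}\Big[(1+s_jh)\big(1+s_j(h+\bar\delta^2)\big)\Big]^{1/2}\prod_{k<n}(1+s_j\bar\sigma_k^2)\le w_j .$$

Summing over $j$ proves (A.4). □

*Proof of Theorem 2.1.* Take a test trajectory $\zeta$ and put $u=N\zeta$. By (A.2),

$$\|\zeta\|_F^2=\langle L(t,a)v,v\rangle,\qquad\|u\|^2=\langle M(t,a)v,v\rangle .$$

Polarizing (A.1) with $K=L$ gives

$$\langle\zeta,x^u\rangle_F=\mathbb E\int_t^T\langle N\zeta,u\rangle ds=\|u\|^2 .$$

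Therefore $\|u\|\le\gamma\|\zeta\|_F$. This says that $M\le\gamma^2L$, so $\sigma_1\le\gamma$. In particular, all $\sigma_k$ are finite.

Next take $u=v\mathbf 1_{\{\alpha_t=i\}}\mathbf 1_{[t,t+h]}$, where $v$ is now a control vector. Then $\mathbb E|x^u|^2=O(h)$ on $[t,t+h]$. For almost every $t$, (A.1) with $K=L$ gives

$$\lim_{h\downarrow0}\frac{\|x^u\|_F^2}{\|u\|^2}=\frac{\langle(D^\top L^\circ D)(t,i)v,v\rangle}{|v|^2}.$$

Thus $\delta\le\gamma$. The upper bounds follow by inserting (A.3) in (A.1) and letting $\rho$ decrease. □

## Appendix B

We build the examples one coordinate at a time. Each new coordinate is a slow all-pass filter. Separating time scales in this way is the classical device for approaching the Enns–Glover bound.

A *block* of size $r\ge0$ consists of constant $r\times r$ matrices $A,C$ and $H>0$, vectors $B,D,c,x^*\in\mathbb R^r$, and a number $e$. With $\mathsf n=B+C^\top D+ec$, they must satisfy

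$$A+A^\top+C^\top C+cc^\top=0,\qquad Ax^*+B=Cx^*+D=0,$$

$$Z:=HA+A^\top H+C^\top HC+\mathsf n\mathsf n^\top<0 .$$

The *level* of the block is $g=c^\top x^*+e$. The last inequality makes $A$ invertible.

**Lemma B.1.** *Let $\mu^2<\kappa$. A block of level $g$ extends to a block of size $r+1$ and level $2\mu-g$. The numbers $e$ and $|D|$ are unchanged, the new $C$ is $\operatorname{diag}(C,0)$, and the new $H$ is arbitrarily close to $\operatorname{diag}(H,\kappa)$.*

*Proof.* Solve $A^\top w=\kappa c-\mu\mathsf n$. For small $\eta>0$, put

$$A'=\begin{pmatrix}A&0\\-\eta c^\top&-\eta^2/2\end{pmatrix},\quad C'=\begin{pmatrix}C&0\\0&0\end{pmatrix},\quad H'=\begin{pmatrix}H&\eta w\\\eta w^\top&\kappa\end{pmatrix},$$

$$B'=\begin{pmatrix}B\\\eta(\mu-e)\end{pmatrix},\quad D'=\begin{pmatrix}D\\0\end{pmatrix},\quad c'=\begin{pmatrix}c\\\eta\end{pmatrix},\quad x^{*\prime}=\begin{pmatrix}x^*\\2(\mu-g)/\eta\end{pmatrix}.$$

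The required equalities hold by substitution. Moreover $\mathsf n'=(\mathsf n,\eta\mu)$, $g'=2\mu-g$, and

$$Z'=\begin{pmatrix}Z-\eta^2(wc^\top+cw^\top)&-\eta^3w/2\\-\eta^3w^\top/2&-\eta^2(\kappa-\mu^2)\end{pmatrix}.$$

For small $\eta$ we have $Z'<0$ and $H'>0$. □

*Proof of Theorem 2.2.* The upper bounds on the suprema follow from Theorem 2.1.

Fix $\varepsilon\in(0,1)$, and put $\mu_k=(1-\varepsilon)\bar\sigma_k$ and $\kappa_k=(1-\varepsilon)\bar\sigma_k^2$. Applying Lemma B.1 with $\kappa=\kappa_k$ and $\mu=\pm\mu_k$, of sign opposite to $g$, increases $|g|$ by $2\mu_k$.

The substitution

$$(A,B,C,c,x^*)\mapsto(\theta^2A,\theta B,\theta C,\theta c,x^*/\theta)$$

preserves blocks and leaves $H,D,e,g$ unchanged. So the final block may be given an arbitrarily small $|x^*|$.

**Part 2.** Start from the block of size one with

$$c=\mu_n+\sqrt{\mu_n^2+\bar\delta^2},\quad B=-A=\frac{c^2+\bar\delta^2}2,\quad D=-C=\bar\delta,\quad e=0,\quad x^*=1,\quad H=\kappa_n .$$

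Here $\mathsf n=\mu_nc$, $Z=(\mu_n^2-\kappa_n)c^2<0$ and $g=c$. Extend it for $k=n-1,\dots,1$. We obtain a block whose $H$ has $k$th largest eigenvalue below $\bar\sigma_k^2$, and $|g|\to\bar\Xi_0$ as $\varepsilon\to0$.

Use its coefficients as a mean-field free system with $\mathcal Q=cc^\top$ and $\mathcal G=I$. Then $L=I$, $N=\mathsf n^\top$ and $\delta=\bar\delta$. Comparison gives $M\le H$, so $\sigma_k\le\bar\sigma_k$.

For $u\equiv1$, the process $x^*-x^u$ is the uncontrolled solution starting at $x^*$. Its $F$-norm is therefore $|x^*|$. The constant process $x^*$ has $F$-norm at least $|g|\sqrt T$. Hence

$$\gamma\ge|g|-|x^*|/\sqrt T. \tag{B.1}$$

This proves part 2.

**Part 1.** Start from the block of size zero with $e=g=\bar\delta$, and extend it $n$ times. Call the final drift matrix $A_*$. This block has $C=0$ and $D=0$. Its $H$ has $k$th largest eigenvalue below $\bar\sigma_k^2$, and $|g|\to\bar\Xi$ as $\varepsilon\to0$.

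Fix a unit vector $f$ and a large number $\vartheta$. Consider the system

$$dx=\big[-\vartheta(x-\widehat x)+A_*\widehat x+Bu\big]dt+\mathrm e^{\vartheta(T-t)}f\,\big(c^\top\widehat x+\bar\delta u\big)\,dW,\qquad\|x\|_F^2=\mathbb E|x(T)|^2 .$$

In mode $\epsilon=0$ we have $L=\mathrm e^{-2\vartheta(T-t)}I$ and $N=B^\top L$. Integration gives $M\le|B|^2L/(2\vartheta)$. Also $\delta=\bar\delta$.

In mode $\epsilon=1$ we have $L=I$ and $N=\mathsf n^\top$. The coupling term satisfies $\mathcal C^\top M^\circ\mathcal C\le|B|^2cc^\top/(2\vartheta)$, so

$$M\le H+\frac{|B|^2}{2\vartheta}I .$$

Thus $\sigma_k\le\bar\sigma_k$ for large $\vartheta$.

For $u\equiv1$ we have $\widehat x=x^*-\mathrm e^{A_*t}x^*$. Itô's isometry gives

$$\mathbb E|x(T)|^2\ge\int_0^T\big(g-c^\top\mathrm e^{A_*t}x^*\big)^2dt .$$

Since $A_*+A_*^\top=-cc^\top$, we have $\int_0^T(c^\top\mathrm e^{A_*t}x^*)^2dt\le|x^*|^2$. So (B.1) holds again, which proves part 1.

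**Part 3.** Take $\mathcal A=\mathcal C=\mathcal Q=0$, $\mathcal G=I$, and

$$B=\sqrt{2/T}\,\operatorname{diag}(\bar\sigma_k)\,\mathbf 1_{[0,T/2]},\qquad D=\bar\delta I\,\mathbf 1_{(T/2,T]} .$$

Then $L=I$ and $M(t)=\int_t^TBB^\top ds$, so $\sigma_k=\bar\sigma_k$ and $\delta=\bar\delta$. Moreover,

$$\mathbb E|x^u(T)|^2=\mathbb E\Big|\int_0^{T/2}Bu\,dt\Big|^2+\bar\delta^2\,\mathbb E\int_{T/2}^T|u|^2dt\le\max\{\bar\sigma_1,\bar\delta\}^2\|u\|^2 .$$

The reverse inequality for $\gamma$ is in Theorem 2.1. □

## Appendix C

**Lemma C.1.** *For every even $\nu\ge4$ there is a polynomial $p$ of degree $9\nu-12$ such that $p(0)\ge1$ and $p'\ge p^2$ on $[0,1-7\nu^{-2}]$.*

*Proof.* For $z=\sin^2\phi$, put $v(z)=\sin^2(\nu\phi)/(\nu^2z)$. This is a polynomial of degree $\nu-1$ in $z$, with $v(0)=1$ and $v(1)=0$. Also

$$(zv)'=\frac{\sin2\nu\phi}{\nu\sin2\phi}\ge-1 .$$

Let $7\nu^{-2}\le z\le1$ and $h=1/(\nu^2z)$. Then $0\le v\le h\le1/7$. The polynomial $g=(1-v^3)/z$ has degree $3\nu-4$ and satisfies

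$$-z^2g'=1-v^3+3v^2zv'\ge1-3v^2-4v^3\ge1-4h^2 .$$

Since $0<zg\le1$, we get $-g'\ge(1-4h^2)g^2$.

Put $w=13\nu^{-4}g^2=13h^2(1-v^3)^2$. Then $12h^2\le w\le1/3$. Consequently $w(1-w)\ge4h^2(1+3w)$, which is equivalent to

$$(1-4h^2)(1+3w)\ge(1+w)^2 .$$

So $q=g(1+w)$ satisfies $-q'=-g'(1+3w)\ge q^2$, and $q(1)\ge1$. Take $p(y)=q(1-y)$. □

*Proof of Theorem 2.3.* **Step 1: the moment representation.** For small $|\theta|$, the equation

$$\mathcal LP_\theta+\mathcal Q+\theta|B|^2P_\theta^2=0,\qquad P_\theta(T)=\mathcal G \tag{C.1}$$

has a solution that is analytic in $\theta$. By (2.3), $P_\theta=\sum_j\theta^jL_j$.

Fix $t>0$ and a mode $a$, and take the test trajectory $\zeta$ with $v=1$. Let $\mathcal Tu=x^u$ for controls that vanish before $t$. We view $\mathcal T$ as a map into the Hilbert space defined by $\|\cdot\|_F$. For small $\theta>0$, completing the square in (A.1) gives

$$P_\theta(t,a)=\sup_u\big\{\|\zeta+\mathcal Tu\|_F^2-\theta^{-1}\|u\|^2\big\}=\big\langle(I-\theta\mathcal T\mathcal T^*)^{-1}\zeta,\zeta\big\rangle_F .$$

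By the spectral theorem, the $L_j(t,a)$ are the moments of a nonnegative measure on $[0,\|\mathcal T\|^2]\subset[0,\gamma^2]$. The moment cone is closed, so $\mathbf L_k(0,a)$ is also a moment vector on $[0,\gamma^2]$. Hence $\rho_k\le\gamma$.

**Step 2: the converse estimate.** There is nothing to prove for $k\le31$. For $k\ge32$, let $\nu$ be the largest even integer with $9\nu-12\le k$. Then $\nu\ge4$ and $\nu>(k-6)/9$, so $7\nu^{-2}\le1000k^{-2}$.

Multiplying $B$ by a positive number multiplies both $\rho_k$ and $\gamma$ by that number. It therefore suffices to show that $\rho_k^2<1-7\nu^{-2}$ implies $\gamma\le1$.

Let $p(y)=\sum p_jy^j$ be as in Lemma C.1, and put $P^*=\sum p_jL_j$. Fix $(t,a)$, and let $\mu$ be a measure on $[0,1-7\nu^{-2}]$ with moments $\mathbf L_k(t,a)$. Then $P^*=\int p\,d\mu$, and (2.3) gives

$$-\mathcal LP^*=p_0\mathcal Q+|B|^2\iint\frac{p(y)-p(z)}{y-z}\,\mu(dy)\mu(dz).$$

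On this interval $p\ge1$ and $(1/p)'\le-1$. The divided difference is therefore at least $p(y)p(z)$. It follows that

$$\mathcal LP^*+\mathcal Q+|B|^2(P^*)^2\le0,\qquad P^*(T)=p_0\mathcal G\ge\mathcal G .$$

This gives (A.3) with $\rho=1$, so $\gamma\le1$. Part 1 is proved.

**Step 3: $\mathcal K$ contains the moment cone $\mathcal C_k$ of $[0,1]$.** Since $\mathcal K$ is closed, it suffices to treat measures with masses $w_1,\dots,w_r>0$ at points $y_1,\dots,y_r\in[0,1)$.

Use regimes $0,\dots,r$. The chain starts at $0$, jumps to each $j\ge1$ at rate $\lambda/r$, and then stays there. Take mean-field free data with $\mathcal A=\mathcal C=\mathcal Q=0$. In regime $0$, take $B=\mathcal G=0$. In regime $j$, take $\mathcal G=rw_j$ and $B^2=y_j/(Trw_j)$.

For $j\ge1$, the solution of (C.1) is

$$P_\theta(t,j)=\frac{rw_j}{1-\theta y_j(1-t/T)},$$

and the equation in regime $0$ is linear. So (C.1) is solvable for some $\theta>1$, and (A.1) gives $\gamma<1$. Moreover, at time $0$ in regime $0$,

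$$L_l=\sum_jw_jy_j^l\int_0^T\lambda\mathrm e^{-\lambda t}(1-t/T)^l\,dt\ \longrightarrow\ \sum_jw_jy_j^l\qquad(\lambda\to\infty).$$

Hence $\mathcal C_k\subset\mathcal K$.

**Step 4: a system that passes the test.** Choose $\bar\beta$ with

$$\max\{1,\bar\gamma\}<2\bar\beta<1/\cos\tfrac\pi{k+2}.$$

Let $\beta(t)=\bar\beta\min\{1,2(T-t)/T\}$. Take one regime, no mean-field terms, and

$$A=-\kappa^2/2,\qquad B=\kappa\beta(t),\qquad C=0,\qquad\mathcal Q=\kappa^2,\qquad\mathcal G=1 .$$

The control $\mathbf 1_{[0,T/2]}$ gives $\kappa x=2\bar\beta(1-\mathrm e^{-\kappa^2t/2})$ on $[0,T/2]$. So $\gamma>\bar\gamma$ for large $\kappa$.

Here $L_0=1$ and

$$L_{j+1}(t)=\int_t^T\kappa^2\mathrm e^{-\kappa^2(s-t)}\beta(s)^2\sum_{r=0}^jL_r(s)L_{j-r}(s)\,ds .$$

The function $\beta$ is continuous and $\beta(T)=0$. By induction, $L_j(t)\to\mathrm{Cat}_j\,\beta(t)^{2j}$ uniformly in $t$ as $\kappa\to\infty$, where $\mathrm{Cat}_j$ is the $j$th Catalan number.

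We claim that $(\mathrm{Cat}_j\beta^{2j})_{j\le k}$ is interior to $\mathcal C_k$ for $\beta\in[\frac12,\bar\beta]$. The Catalan numbers are the even moments of the semicircle law on $[-2,2]$. Its Gauss quadrature with the $k+1$ nodes $x_l=2\cos\frac{l\pi}{k+2}$ has positive weights and is exact up to degree $2k+1$.

Let $q\ne0$ have degree at most $k$ and be nonnegative on $[0,1]$. Since $\beta^2x_l^2<1$, the polynomial $q(\beta^2x^2)$ is nonnegative near every node. It cannot vanish at all the nodes, because it would then have $k+1$ double zeros. Its integral against the semicircle law is therefore positive. Such polynomials $q$ are exactly the nonzero elements of the dual cone of $\mathcal C_k$, so the claim follows.

By compactness, for large $\kappa$ we have $\mathbf L_k(t)\in\mathcal C_k$ whenever $\beta(t)\ge\frac12$.

If $\beta(t)\le\frac12$, set $B$ to zero before time $t$. The modified system has $M\le\beta(t)^2$, so Theorem 2.1 gives $\|\mathcal T\|\le1$ in Step 1. Again $\mathbf L_k(t)\in\mathcal C_k$. Together with Step 3, this proves part 2. □

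## Appendix D

*Proof of Theorem 3.1.* Suppose that $\gamma<1$. Then $J_F$ is convex in $u_1$ and concave in $u_2$. Its saddle points are the zeros of the continuous affine map

$$\mathbf u\mapsto(\nabla_{u_1}J_F,-\nabla_{u_2}J_F).$$

In the quadratic form of the linear part of this map, the mixed terms cancel. What remains is at least $\|u_1\|^2+(1-\gamma^2)\|u_2\|^2$. By the Lax–Milgram theorem there is exactly one zero, and it is a continuous affine function of $(x_0,u_L)$.

If $\gamma>1$, choose $u$ with $\|x^u\|_F>\|u\|$. For any $x_0,u_L,u_1$, the payoff at $u_2=\theta u$ tends to $+\infty$ with $\theta$. The remaining statements follow from Theorem 2.1. □

## Appendix E

*Proof of Theorem 3.2.* We use comparison and continuation, as in [11]. Let $P$ be a regular solution on an interval ending at $T$. The pointwise form

$$\mathcal H(x,\mathbf u)=\mathcal D[P](x,\mathbf u)+\langle\mathcal Qx,x\rangle+\langle\mathbf R\mathbf u,\mathbf u\rangle$$

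is uniformly convex in $u_1$ and uniformly concave in $u_2$. By (3.1), its saddle value is zero. So there are bounded gains $\Theta_1,\Theta_2$ such that

$$\mathcal H(x,\Theta_1x,u_2)\le0\le\mathcal H(x,u_1,\Theta_2x). \tag{E.1}$$

**Part 1.** Let $\Theta_0=0$ under the first hypothesis, and $\Theta_0=\Theta$ under the second. In both cases $S^\top\Theta_0=0$. Apply Proposition A.1, with some $\rho<1$, to the data closed by the feedback $u_1=\Theta_0x$. Setting $x=0$ in (A.3) gives $D_2^\top(P^*)^\circ D_2\le\rho^2I$.

For small $\eta>0$, both regularity inequalities therefore hold uniformly in the tube $-\eta I<P<P^*+\eta I$. The right-hand side of the differential equation (3.1) is bounded and Lipschitz there. So a solution exists backward from $T$ until it leaves the tube.

While the solution stays in the tube, we compare twice.

- Take $u_2=0$ on the left of (E.1). Comparison under the feedback $(\Theta_1,0)$ gives $P\ge0$.
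- Take $u_1=\Theta_0x$ on the right of (E.1), and subtract the result from (A.3) with $u=\Theta_2x$. This gives $\mathcal D[P^*-P](x,\Theta_0x,\Theta_2x)\le0$, so comparison gives $P\le P^*$.

Hence the solution never leaves the tube, and it exists on $[0,T]$. Uniqueness among regular solutions follows from Gronwall's inequality.

The first hypothesis holds trivially when $B_2=D_2=0$. So this argument also proves the existence of $L^c\ge0$.

**Part 2.** Write $u_1=\Theta x+w$. The equation for $L^c$ gives

$$\mathcal D[L^c](x,\mathbf u)+\langle\mathcal Qx,x\rangle+|u_1|^2=|w|^2+2\langle N^cx,u_2\rangle+\big\langle(L^c)^\circ(D_1w+D_2u_2),D_1w+D_2u_2\big\rangle. \tag{E.2}$$

This is nonnegative when $u_2=0$. Comparing with (E.1) under the feedback $(\Theta_1,0)$ gives $P\ge L^c$. Regularity of $P$ then gives $\delta^c\le1$.

Let $\zeta$ be a test trajectory for the data closed by $\Theta$, and put $u_2=N^c\zeta$. Let $x$ start from zero and be driven by $u_2$ and $u_1=\Theta_1x$. Then $x=0$ up to time $t$. By (E.1) and (A.1),

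$$\|x\|_F^2+\|u_1\|^2\le\|u_2\|^2 .$$

Polarizing (E.2) and integrating gives

$$\langle\zeta,x\rangle_F+\mathbb E\int_t^T\langle\Theta\zeta,u_1\rangle ds=\|u_2\|^2 .$$

By the Cauchy–Schwarz inequality, $\|u_2\|^2\le\|\zeta\|_F^2+\|\Theta\zeta\|^2$. By (A.2), this says that $M^c\le L^c$. Thus $\sigma_1^c\le1$. □

## Appendix F

*Proof of Theorem 3.3.* For part 1, Appendix D shows that the state under the followers' response is a continuous affine function of $u_L$. By (H), the leader's cost is then continuous and uniformly convex. It has a unique minimizer.

For part 2, take $B_1=D_1=0$ and $S=0$. Part 1 or part 2 of Theorem 2.2 supplies a system with $\gamma>1$. By Theorem 3.1, it has no saddle point. A regular solution of (3.1) would give $\gamma\le1$ by (E.1) and (A.1), so none exists.

The system in part 3 of Theorem 2.2 has $\gamma<1$, and hence a unique equilibrium. Direct differentiation shows that $P=(I-M)^{-1}$ is a regular solution of its Riccati equation. □
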